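# The Query Complexity of Semi-Log-Concave Posterior Sampling: A Cubic Law and the Tail Exponent 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang et al. (2025) prove convergence of a diffusion posterior sampler for $\alpha$-semi-log-concave posteriors with sub-Gaussian tails at scale $V$, provided that $a=\alpha V^2<1/2$. We determine how far any algorithm can go under these two assumptions. Let $\kappa$ be the prior–likelihood condition number. Up to polynomial factors, the optimal number of queries is $\kappa^{\Theta(a)}$ at constant accuracy and $\kappa^{\Theta(a+a^3)}$ at high accuracy, and we give matching bounds for the accuracies in between. The lower bound hides a mode at the wide end of a cone, and holds even when the prior score is exact. The matching sampler dilates draws from a log-concave denoising density. Its cost is polylogarithmic in the inverse accuracy for every $a$, including values at which no log-Sobolev inequality need hold. For tails $\exp(-\|x\|^\beta)$, this behavior persists when $\beta>4/3$, while for $\beta<4/3$ the cost is superpolynomial in the inverse accuracy.

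## 1 Introduction

A Bayesian inverse problem combines a prior $\pi_0$ on $\mathbb R^d$ with a measurement $\mathbf Y=\mathcal F(X)+\mathbf n$. If $\ell_{\mathbf y}$ denotes the negative log-likelihood, the distribution to be sampled is

$$q(x)\propto \exp\{-\ell_{\mathbf y}(x)\}\,\pi_0(x).$$

The disagreement between the two factors is measured by the condition number

$$\kappa_{\mathbf y}=\frac{\sup_x \exp\{-\ell_{\mathbf y}(x)\}}{\mathbb E_{\pi_0}\exp\{-\ell_{\mathbf y}(X)\}}.$$

Chang et al. (2025) analyze a plug-and-play diffusion sampler under two structural conditions:

$$-\nabla^2\log q\succeq-\alpha I_d,\qquad \mathbb E_{\pi_0}\exp(\|X\|^2/V^2)\le C_{\rm SG}.$$

The first makes the denoising densities log-concave at low noise. The second gives the noised posterior a log-Sobolev inequality at high noise. Their Theorem 3.8 shows that the two noise ranges overlap when $2\alpha V^2<1$, and their Theorem 4.5 derives convergence from this overlap. The warm-start time in that analysis is a power of $\kappa_{\mathbf y}C_{\rm SG}$.

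Isoperimetry cannot remove the restriction on $\alpha V^2$. The two conditions imply a log-Sobolev inequality when $\alpha V^2<2$ (Wang, 2001), but the constant $2$ is optimal (Chen and Wang, 2007). Beyond it, one can truncate the target and reweight a log-concave proposal. For accuracy $\varepsilon$, this costs $(\kappa_{\mathbf y}C_{\rm SG}/\varepsilon)^{O(\alpha V^2)}$ draws. Two questions follow.

- *Which power of the condition number must every sampler pay?*
- *Under which tails is a cost polylogarithmic in $1/\varepsilon$ possible?*

### 1.1 Contributions

Both answers come from one estimate. Suppose that most of the mass lies within distance $m$ of the origin. The cost of discovering a mode at distance $R\ge m$ is then $\exp\{\Theta(\alpha m^{2/3}R^{4/3})\}$ in the worst case.

(i) We construct posteriors that force this cost on every algorithm. With $a=\alpha V^2$, they give the lower bound $\kappa_{\mathbf y}^{\Omega(a)}$ at constant accuracy, which applies inside the regime of Chang et al. At high accuracy they give $\kappa_{\mathbf y}^{\Omega(a+a^3)}$.

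(ii) We give a sampler that matches these bounds up to a universal constant in the exponent, simultaneously in $a$, $\kappa_{\mathbf y}$ and $\varepsilon$. It needs no restriction on $a$.

(iii) We locate the tail threshold for high-accuracy sampling at $\exp(-\|x\|^{4/3})$. Under a second moment bound $V^2$ alone, the complexity is $\exp\{\Theta(a\varepsilon^{-2/3})\}$.

### 1.2 Notation and Organization

The symbols $c$ and $C$ denote positive universal constants, which may change between occurrences. Norms of vectors are Euclidean, and $\mathbb B$ is the closed unit ball. We write $v(\nu)$ for the trace of the covariance of $\nu$, and $\mathsf E$ for a standard exponential variable. Total variation and Wasserstein-2 distances are $\mathrm{TV}$ and $\mathbb W_2$.

Section 2 fixes the model. Section 3 presents the hard family and the sampler. Section 4 states the complexity bounds, and Section 5 discusses their scope. Related work and all proofs are in the appendices.

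## 2 Preliminaries

### 2.1 Assumptions and query model

**Assumption 1 (Semi-log-concavity and smoothness).** The target is $q\propto e^{-U}$, where $U\in C^2(\mathbb R^d)$ and $-\alpha I_d\preceq\nabla^2U\preceq LI_d$ for some $0<\alpha\le L$.

**Assumption 2 (Sub-Gaussian tails).** For some $V>0$ and $K\ge e$, we have $\mathbb E_q\exp(\|X\|^2/V^2)\le K$.

Since $q\le\kappa_{\mathbf y}\pi_0$, a sub-Gaussian prior gives Assumption 2 with $K=\max\{e,\kappa_{\mathbf y}C_{\rm SG}\}$. Throughout, $a=\alpha V^2$ and $0<\varepsilon\le1/256$.

An algorithm knows the parameters of the class and may be randomized and adaptive. A query at $x$ returns $U(x)$ and $\nabla U(x)$. The algorithm is *$\varepsilon$-accurate* if its output law $\hat q$ satisfies $\mathrm{TV}(\hat q,q)\le\varepsilon$ for every target in the class. We say that a class has *exponent* $\Lambda$ if both of the following hold.

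- **(U)** For all $d$ and $L$, some $\varepsilon$-accurate algorithm always uses at most $e^{C\Lambda}\{d(L/\alpha)\log(1/\varepsilon)\}^C$ queries.
- **(L)** For some $d\le\Lambda$ and $L/\alpha\le(\Lambda+1/a)^C$, every $\varepsilon$-accurate algorithm uses at least $e^{c\Lambda}$ queries in expectation on some target.

Our proofs of (L) allow a query to return all derivatives of $U$. They also apply if accuracy is defined by $\alpha\mathbb W_2^2(\hat q,q)\le\varepsilon$.

### 2.2 The posterior denoising density

Replacing $X$ by $\sqrt\alpha X$ reduces the problem to $\alpha=1$ and $V^2=a$. We use this normalization in the rest of Section 2, in Section 3, and in the proofs.

Let $X\sim q$ and $Z=X+\xi$, where $\xi\sim N(0,I_d/2)$ is independent of $X$. Up to scaling, $Z$ is the posterior forward diffusion at a fixed time. Its density is $\pi^{-d/2}\Phi$, and the conditional density of $X$ given $Z=z$ is $\nu_z$, where

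$$\Phi(z)=\mathbb E_q\,e^{-\|z-X\|^2},\qquad \nu_z(x)=\frac{q(x)\,e^{-\|z-x\|^2}}{\Phi(z)}.$$

Every $\nu_z$ is $1$-strongly log-concave. It therefore suffices to sample $Z$, which is the warm-start problem of Chang et al. We write

$$\mu=\nu_0,\qquad D(z)=\mathbb E_{\nu_z}X,\qquad \mathcal H(z)=\mathrm{KL}(\nu_z\,\|\,q).$$

## 3 Hidden Modes and Dilated Warm-Start

### 3.1 A mode hidden in a cone

A bump inside a $k$-dimensional ball of radius $\rho\asymp\sqrt k$ can take $e^{\Omega(k)}$ queries to find. This ball may be much wider than the bulk of the target is allowed to be. We therefore place it at the wide end of a truncated cone of length $R$, whose narrow end has radius $m$.

Along the axis, the log-volume of the cross-section grows at a rate of order at most $k\rho/(mR)$. A potential with curvature $-1$ can rise with slope of order $R$ and descend again before the wide end. It holds the bulk at the narrow end as long as $k^{3/2}\lesssim mR^2$. The next proposition makes this precise.

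**Proposition 3.1 (Hard family).** There are universal constants $c_0,C_0>0$ with the following property. Let $0<m\le R$ and $J>0$, and suppose that

$$\Xi:=m^{2/3}R^{4/3}\ge C_0,\qquad e^{-c_0\Xi}\le w\le 1/2.$$

Then there is a family $(q_\theta)$ of smooth densities, all rotations of one another, in a dimension $d\le\Xi$. They satisfy Assumption 1 with $\alpha=1$ and $L\le C(J+R)^2R^4$, and the following hold.

(i) Let $f:[0,\infty)\to(0,\infty)$ be nondecreasing, with $|\log f(s)-\log f(s')|\le J(1+s+s')|s-s'|$. Then

$$\mathbb E_{q_\theta}f(\|X\|)\le 2wf(3R)+14\,\mathbb E f\big(m+\min\{R,\,32\mathsf E/R\}\big).$$

(ii) Suppose that an algorithm has error at most $w/8$, in $\mathrm{TV}$ or in $\mathbb W_2^2$, on every $q_\theta$. Then it uses at least $e^{c_0\Xi}$ queries in expectation for some $\theta$.

The proof is in Appendix C.

### 3.2 Warm-start by dilation

The law $\mu$ is easy to sample, but it gives very little weight to distant modes. Its log-concavity nevertheless leaves a trail of mass pointing toward each of them. To follow these trails, draw $X_1,X_2\sim\mu$ independently and propose

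$$\lambda X_1-(\lambda-1)X_2+\xi .$$

This proposal has density $\pi^{-d/2}\Psi_\lambda$, where

$$\Psi_\lambda(z)=\mathbb E\exp\{-\|z-\lambda X_1+(\lambda-1)X_2\|^2\}.$$

**Proposition 3.2 (Pointwise domination).** Suppose that Assumption 1 holds with $\alpha=1$, and that $\mathbb E_q\|X\|^2\le m^2$. For every $\lambda\ge12$ and $z\in\mathbb R^d$,

$$\log\frac{\Phi(z)}{\Psi_\lambda(z)}\le 26\lambda^2m^2+\frac{4}{\lambda}\|D(z)\|^2-\frac12\mathcal H(z).$$

The proof is in Appendix D. The bound involves neither $d$ nor $L$. Taking $\lambda$ near $12+(\|D(z)\|/m)^{2/3}$ leads to the quantity

$$\Gamma(z)=9000\,m^2+56\,m^{2/3}\|D(z)\|^{4/3}-\tfrac12\mathcal H(z).$$

Light tails force $\mathcal H(z)$ to grow with $\|D(z)\|$. When it grows faster than the power $4/3$, the function $\Gamma$ is bounded above.

### 3.3 Posterior sampling

We correct the proposal by rejection. The required ratio

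$$W_\lambda(z)=\frac{\Phi(z)}{\Phi(0)\Psi_\lambda(z)}$$

has an unbiased annealing estimator $\widehat W$. Appendix E specifies this estimator and the integer $n$ used below.

**Algorithm 1 (Sampling with a dilated warm-start).** Given $m,R,B,\varepsilon$, set

$$k=\lceil\log(40/\varepsilon)\rceil,\qquad \mathcal L=\{12,\dots,13+\lceil R/m\rceil\},\qquad M=e^{B+m^2+2}.$$

Run at most $\lceil2|\mathcal L|M\log(4/\varepsilon)\rceil$ independent rounds of the following steps. Return $0$ if every round rejects.

1. **Proposal.** Draw $\lambda$ uniformly from $\mathcal L$, and draw $z$ from $\pi^{-d/2}\Psi_\lambda$. Reject if $\|z\|>R':=R+\sqrt d+\sqrt k$.
2. **Scale selection.** Let $\widehat D$ be the average of $n$ independent draws from $\nu_z$. Reject unless $\lambda=\hat\lambda:=12+\lfloor(\|\widehat D\|/m)^{2/3}\rfloor$.
3. **Correction.** Compute $\widehat W$ from fresh draws. Reject with probability $1-\min\{1,\widehat W/M\}$.
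4. **Denoising.** Return a fresh draw from $\nu_z$.

**Proposition 3.3 (Cost of the sampler).** Under the conditions of Proposition 3.2, suppose that $R,B\ge0$ satisfy

$$\mathbb P\big\{\|X\|\le R,\ \|D(Z)\|\le R,\ \Gamma(Z)\le B\big\}\ge1-\varepsilon/4 .$$

Then Algorithm 1 can be implemented with total variation error at most $\varepsilon$, using at most

$$e^{B+m^2}\{dL(2+m+R+B)\log(1/\varepsilon)\}^C$$

queries.

The proof is in Appendix E.

## 4 Complexity Guarantees

The results of this section combine Propositions 3.1 and 3.3. Their proofs are in Appendix F.

### 4.1 Sub-Gaussian posteriors

**Theorem 4.1 (Optimal exponent).** Consider the class defined by Assumptions 1 and 2, and set

$$\Lambda=a\log K\cdot\min\Big\{1+\frac{\log(1/\varepsilon)}{\log K},\ (1+a)^3\Big\}^{2/3}.$$

Then (U) holds for all values of the parameters, and (L) holds whenever $\Lambda\ge C$.

The hard instances can be arranged so that the large value of $K$ comes entirely from the measurement.

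**Corollary 4.2 (Dependence on the condition number).** Let $\kappa\ge e$. Consider the posteriors that satisfy Assumption 1, with

$$\mathbb E_{\pi_0}\exp(\|X\|^2/V^2)\le4,\qquad \kappa_{\mathbf y}\le\kappa.$$

Theorem 4.1 holds for this class with $K=\kappa$. The lower bound needs only one scalar measurement, with standard Gaussian noise and a known smooth, compactly supported forward map. It allows exact queries to $\log\pi_0$ and to the prior score.

The complexity is thus $\kappa^{\Theta(a)}$ at constant accuracy. It rises as $\varepsilon$ decreases and reaches $\kappa^{\Theta(a+a^3)}$ once $\varepsilon\le\kappa^{-a^3}$. Further accuracy costs only powers of $\log(1/\varepsilon)$.

**Remark 4.3 (Consequences for diffusion posterior sampling).** For fixed $a<1/2$ and large $\kappa$, the lower bound applies to every implementation of the sampler of Chang et al. through prior score and likelihood queries. Polynomial dependence on $\kappa_{\mathbf y}$ is therefore unavoidable, and the best power is of order $a$. With exact queries, the restriction $a<1/2$ can be dropped. The price is a power that grows like $a^3$, and no algorithm has a power of smaller order.

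### 4.2 The tail threshold

**Theorem 4.4 (Heavier tails).** Fix $a>0$ and keep Assumption 1. In (i)–(iii), replace Assumption 2 by $\mathbb E_q\exp\{(\|X\|/V)^\beta\}\le e$.

(i) If $4/3<\beta\le2$, then (U) holds with $\Lambda$ depending only on $a$ and $\beta$.

(ii) Let $\beta=4/3$. If $a\le c$, then (U) holds with $\Lambda=1$. If $a\ge C$, the class has exponent $a\log(1/\varepsilon)$.

(iii) If $1\le\beta<4/3$, the class has exponent $a\{\log(1/\varepsilon)\}^{4/(3\beta)}$ for all sufficiently small $\varepsilon$.

(iv) If Assumption 2 is replaced by $\mathbb E_q\|X\|^p\le V^p$ for a fixed $p\ge2$, the class has exponent $a\,\varepsilon^{-4/(3p)}$ for all sufficiently small $\varepsilon$.

Hence, among bounds polynomial in $d$ and $L/\alpha$, the dependence on $1/\varepsilon$ is polylogarithmic above $\beta=4/3$ and necessarily superpolynomial below it.

## 5 Discussion

Curvature and tail bounds determine the query complexity of posterior sampling through the quantity $\alpha m^{2/3}R^{4/3}$. In particular, high-accuracy sampling remains possible well after these bounds stop implying a log-Sobolev inequality.

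The results have three limitations. First, we have not determined the universal constants in the exponents, and we have not optimized the polynomial factors. Second, Algorithm 1 uses exact values and gradients, and we do not analyze a learned prior score. Third, the lower bound concerns queries to the unsmoothed prior, as in Chang et al. It makes no claim about oracles for the diffused prior, or about classes that also impose the curvature bound $\alpha$ on the prior.

## Outline of Appendices

Appendix A reviews related work, and Appendix B states the published results that we use. Appendices C, D and E prove Propositions 3.1, 3.2 and 3.3. Appendix F proves the results of Section 4.

## A Related Work

### A.1 Lower bounds

Hiding a mode in one of exponentially many locations is an established technique (Ge et al., 2018; Chak, 2024; He and Zhang, 2025). The last step of Appendix C follows it.

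The closest result is that of He and Zhang. For $L$-smooth potentials with second moment $V^2$ and $d\le LV^2$, they prove the complexity $(LV^2/(d\varepsilon))^{\Theta(d)}$. Taking $\alpha=L$ and optimizing over $d$ gives the lower bound $\exp\{\Omega(a\log(1/\varepsilon))\}$ for our second moment class. Theorem 4.4(iv) raises this to $\exp\{\Omega(a\varepsilon^{-2/3})\}$ and shows that the new exponent is optimal. The cone is what exploits the one-sided curvature bound.

### A.2 Sampling beyond log-concavity

The overlap of noise ranges used by Chang et al. goes back to Grenioux et al. (2024). He et al. (2025) obtain polynomial bounds under smoothness along the whole Ornstein–Uhlenbeck trajectory. Guo et al. (2026) obtain subpolynomial dimension dependence under functional inequalities. Vence-Nogueira (2026) determines the dimension-free complexity of sampling Lipschitz tilts of a Gaussian. Our classes satisfy none of these hypotheses in general.

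### A.3 Sources of the techniques

Sampling $\nu_z$ is the restricted Gaussian oracle of Lee et al. (2021), who also use rejection with unbiased estimators. Our proposal has the algebraic form of the stretch move of Goodman and Weare (2010). The estimator $\widehat W$ is a form of annealed importance sampling (Neal, 2001). The sharp packing estimates for centroid bodies of log-concave measures in Mendelson et al. (2019) suggested the exponent $4/3$, although our proofs do not use them.

## B Auxiliary Results

**(F1) Variational principle for entropy.** For probability measures $P,P'$ and measurable $F\ge0$,

$$-\log\mathbb E_Pe^{-F}\le\mathbb E_{P'}F+\mathrm{KL}(P'\|P),$$

with equality when $P'\propto e^{-F}P$. Also, $\mathbb E_{P'}F\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^F$.

**(F2) Displacement convexity** (McCann, 1997). Let $\mu$ be a log-concave density, and let $\omega$ have a finite second moment. Let $(X_0,X)$ be a $\mathbb W_2$-optimal coupling of $(\mu,\omega)$. For $0<t<1$, the law $\omega_t$ of $(1-t)X_0+tX$ satisfies $\mathrm{KL}(\omega_t\|\mu)\le t\,\mathrm{KL}(\omega\|\mu)$.

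**(F3) Strong log-concavity** (Bakry et al., 2014). Let $\nu$ be $1$-strongly log-concave on $\mathbb R^d$. Then $v(\nu)\le d$. Every $1$-Lipschitz $f$ satisfies $\nu\{f\ge\mathbb E_\nu f+s\}\le e^{-s^2/2}$. Talagrand's inequality gives $\|\mathbb E_\omega X-\mathbb E_\nu X\|^2\le2\,\mathrm{KL}(\omega\|\nu)$ for every $\omega$.

**(F4) Information and estimation error** (Guo et al., 2005). Let $X$ have a finite second moment. Its mutual information with the output of a Gaussian channel of signal-to-noise ratio $s$ equals $\frac12\int_0^s\mathrm{mmse}(s')\,ds'$, and the minimum mean square error is nonincreasing. For $Z=X+\xi$ we have $s=2$, so

$$\mathbb E\|X-\mathbb E(X|Z)\|^2\le I(X;Z)<\infty.$$

**(F5) Log-concave sampling** (Dwivedi et al., 2019). Suppose that $\frac12I\preceq\nabla^2\varphi\preceq L'I$ on $\mathbb R^{d'}$. Gradient descent followed by the Metropolis-adjusted Langevin algorithm samples the density proportional to $e^{-\varphi}$ within total variation $\delta$. The number of evaluations of $(\varphi,\nabla\varphi)$ is polynomial in $d'$, $L'$, $\log(2+\|\nabla\varphi(0)\|)$ and $\log(1/\delta)$.

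**(F6) Spherical caps** (Ball, 1997). If $\theta$ is uniform on $S^{k-1}$ and $e_1$ is a unit vector, then $\mathbb P\{\langle\theta,e_1\rangle\ge1/\sqrt2\}\le e^{-k/4}$.

## C Proof of Proposition 3.1

*Step 1. Parameters.* Fix a smooth nonincreasing profile $\chi_0:\mathbb R\to[0,1]$, and put $\chi(x)=\chi_0(\|x\|^2)$. Choose it so that $\chi=1$ on $\{\|x\|\le1/8\}$ and $\chi=0$ on $\{\|x\|\ge1/4\}$. Then $\|\nabla\chi\|$ and $\|\nabla^2\chi\|_{\rm op}$ are bounded by a constant $C_\chi$ that does not depend on the dimension. Set

$$k=\lfloor c_1\Xi\rfloor,\qquad \rho=\max\{12,2\sqrt{C_\chi}\}\sqrt k,\qquad m_0=\min\{m,\rho/8\}.$$

We have $k\le c_1R^2$, $k^{3/2}\le c_1^{3/2}mR^2$ and $\rho/m_0\le\rho/m+8$. A small universal $c_1\le1/2$ therefore ensures

$$2\rho\le R,\qquad \frac{2k\rho}{m_0}+64k\le\frac{R^2}{16}.\tag{C.1}$$

Put $c_0=c_1/32$. Take $C_0$ so large that $R\ge6$, $k\ge c_1\Xi/2$, and $k$ exceeds a large universal constant. Then $w\ge e^{-k/16}\ge e^{-R^2/16}$.

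Write points of $\mathbb R^{k+1}$ as $(t,x)\in\mathbb R\times\mathbb R^k$. For $\theta\in S^{k-1}$, define

$$b_\theta(x)=4k\,\chi(x/\rho-\theta/2),\qquad r(t)=m_0+2\rho t/R,$$

$$\mathcal K=\{(t,x):0\le t\le R,\ \|x\|\le r(t)\}.$$

The choice of $\rho$ gives $\|\nabla^2b_\theta\|_{\rm op}\le1$ and $\|\nabla b_\theta\|\le\rho$. The bump vanishes outside

$$\mathcal A_\theta=\{(t,x):\|x-\rho\theta/2\|\le\rho/4\}.$$

For a number $\tau$ chosen below, let

$$F_\theta(t,x)=\tau t-t^2/2-b_\theta(x),\qquad q_\theta^\circ\propto e^{-F_\theta}\mathbf 1_{\mathcal K}.$$

The Hessian of $F_\theta$ is block diagonal and has operator norm at most $1$.

*Step 2. The weight of the wide end.* Let $S(t)=\int_{\|x\|\le r(t)}e^{b_\theta(x)}dx$. This function is nondecreasing and does not depend on $\theta$. For $t\le R/16$ we have $r(t)\le\rho/4$, so $b_\theta$ vanishes on the cross-section. By (C.1), for $0\le t\le R$,

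$$1\le\frac{S(t)}{S(0)}\le\Big(1+\frac{2\rho t}{m_0R}\Big)^ke^{64kt/R}\le e^{Rt/16}.$$

Under $q_\theta^\circ$, the density of $t$ is proportional to $g(t)=e^{-\tau t+t^2/2}S(t)/S(0)$. Hence

$$e^{-\tau t+t^2/2}\le g(t)\le\begin{cases}e^{-(\tau-5R/16)t},&0\le t\le R/2,\\ e^{-(\tau-9R/16)t},&R/2\le t\le R.\end{cases}\tag{C.2}$$

At $\tau=3R/8$, these bounds give

$$\int_0^{R/2}g\le\frac{16}{R},\qquad \int_{R-1/R}^Rg\ge\frac{e^{R^2/8-1}}{R}\ge\frac{16}{R}.$$

Thus $q_\theta^\circ\{t\ge R/2\}\ge1/2$ at this value of $\tau$. At $\tau=2R$, they give $q_\theta^\circ\{t\ge R/2\}\le2e^{-23R^2/32}\le w$. By continuity, we can fix $\tau\in[3R/8,2R]$, independent of $\theta$, such that

$$q_\theta^\circ\{t\ge R/2\}=w.$$

*Step 3. Tails and mass of the bump.* Put $\tau'=\tau-5R/16$, so that $\tau'\ge\max\{R/16,\tau/6\}$. By (C.2), the density of $t$ on $[0,R/2]$ is at most

$$\frac{\tau e^{-\tau't}}{1-e^{-\tau R}}\le7\tau'e^{-\tau't}.$$

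On $\mathcal K$ we have $\|(t,x)\|\le m+2t\le3R$. Every nondecreasing $f>0$ therefore satisfies

$$\mathbb E_{q^\circ_\theta}f(\|X\|)\le wf(3R)+7\,\mathbb Ef\big(m+\min\{R,32\mathsf E/R\}\big).\tag{C.3}$$

For $t\ge R/2$, the cross-section has radius between $\rho$ and $3\rho$, so it contains the whole bump. The bump equals $4k$ on a ball of radius $\rho/8$, and $e^{4k}\ge24^k$. At least half of $S(t)$ thus comes from $\mathcal A_\theta$. Consequently,

$$q_\theta^\circ(\mathcal A_\theta)\ge w/2.\tag{C.4}$$

*Step 4. Smoothing the boundary.* Let $\eta=c_2/\{(J+R)R^2\}$. Define $\Omega$ as the convolution of $\eta^{-2}\operatorname{dist}(\cdot,\mathcal K+\eta\mathbb B)^2$ with a smooth radial probability density supported in $\eta\mathbb B$. Then $\Omega$ is smooth and convex, is invariant under rotations of $x$, and vanishes on $\mathcal K$. Moreover,

$$\nabla^2\Omega\preceq2\eta^{-2}I,\qquad \Omega\ge\{\operatorname{dist}(\cdot,\mathcal K)/\eta-2\}_+^2 .$$

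Set $U_\theta=F_\theta+\Omega$ and $q_\theta\propto e^{-U_\theta}$. The stated Hessian bounds follow.

Let $h$ be either $e^{-F_\theta}$ or $e^{-F_\theta}f(\|\cdot\|)$, with $f$ as in (i). For all $p,p'\in\mathbb R^{k+1}$,

$$|\log h(p)-\log h(p')|\le(J+4R)(1+\|p\|+\|p'\|)\|p-p'\|.$$

The convex set $\mathcal K$ contains the unit ball centered at $p_0=(3R/4,0)$. Hence $\mathcal K+s\mathbb B\subset p_0+(1+s)(\mathcal K-p_0)$. This dilation moves each point of $\mathcal K$ by at most $4Rs$. Changing variables gives

$$\int_{\mathcal K+s\mathbb B}h\le\exp\{(k+1)s+4Rs(J+4R)(1+6R+4Rs)\}\int_{\mathcal K}h .$$

Now let $\zeta=2+\sqrt{\mathsf E}$. The lower bound on $\Omega$ gives $e^{-\Omega(p)}\le\mathbb P\{p\in\mathcal K+\eta\zeta\mathbb B\}$. For a small universal $c_2$, the exponent in the last display at $s=\eta\zeta$ is at most $\zeta^2/100$. Since $\mathbb Ee^{\zeta^2/100}\le\mathbb Ee^{(8+2\mathsf E)/100}<2$, we obtain

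$$\int_{\mathcal K}h\le\int he^{-\Omega}\le2\int_{\mathcal K}h.$$

It follows that $\mathbb E_{q_\theta}f(\|X\|)\le2\,\mathbb E_{q_\theta^\circ}f(\|X\|)$ and $q_\theta\ge q_\theta^\circ/2$. Now (C.3) proves (i), and (C.4) gives $q_\theta(\mathcal A_\theta)\ge w/4$.

*Step 5. The query bound.* Let $\mathcal A_\theta^+=\{(t,x):\|x-\rho\theta/2\|<\rho/3\}$. Its complement is at distance $\rho/12\ge1$ from $\mathcal A_\theta$. Under either error criterion, the output on $q_\theta$ therefore lies in $\mathcal A_\theta^+$ with probability at least $w/4-w/8$. For $\mathbb W_2^2$, this is Markov's inequality under an optimal coupling.

Suppose that the expected number of queries is at most $Q$ for every $\theta$. Stop the algorithm after $N=\lfloor16Q/w\rfloor$ queries, returning $0$ if it has not finished. By Markov's inequality, the stopped algorithm outputs a point of $\mathcal A_\theta^+$ with probability at least $w/16$.

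Run the stopped algorithm, with the same random seed, on $U_*=\tau t-t^2/2+\Omega$. This run does not depend on $\theta$. The potentials $U_*$ and $U_\theta$ agree off the closed set $\mathcal A_\theta$, together with all their derivatives. The run on $U_\theta$ can therefore end in $\mathcal A_\theta^+$ only if a query or the output of the run on $U_*$ lies there.

If $(t,x)\in\mathcal A_\theta^+$, then

$$\langle x,\theta\rangle>\frac{\|x\|^2}{\rho}+\frac{5\rho}{36}\ge\frac{\sqrt5}{3}\|x\|.$$

For a fixed point and uniform $\theta$, this has probability at most $e^{-k/4}$ by (F6). Averaging over $\theta$ yields $w/16\le(N+1)e^{-k/4}$. Hence

$$Q\ge\frac{w^2e^{k/4}}{256}-1\ge\frac{e^{k/8}}{256}-1\ge e^{k/10}\ge e^{c_0\Xi}.$$

This proves (ii). ∎

## D Proof of Proposition 3.2

The density $\mu$ is obtained from $q$ by a weight that decreases in $\|x\|$. Thus $v(\mu)\le\mathbb E_\mu\|X\|^2\le m^2$. We first prove two lemmas.

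**Lemma D.1.** Let $\omega$ have a finite second moment, and let $\lambda>1$. For every $z$,

$$-\log\Psi_\lambda(z)\le\mathbb E_\omega\|z-X\|^2+\frac{\mathrm{KL}(\omega\|\mu)}{\lambda}+2\lambda m\sqrt{v(\omega)}+2\lambda^2m^2.$$

*Proof.* Let $(X_0,X)$ be an optimal coupling of $(\mu,\omega)$, and let $X_2\sim\mu$ be independent of this pair. Put $X_1'=\{X+(\lambda-1)X_0\}/\lambda$. By (F2), the law of $(X_1',X_2)$ has relative entropy at most $\mathrm{KL}(\omega\|\mu)/\lambda$ with respect to $\mu\otimes\mu$. Therefore (F1) gives

$$-\log\Psi_\lambda(z)\le\mathbb E\|z-X-(\lambda-1)(X_0-X_2)\|^2+\mathrm{KL}(\omega\|\mu)/\lambda .$$

Since $X_0-X_2$ is centered, the expectation equals

$$\mathbb E\|z-X\|^2+2(\lambda-1)\,\mathbb E\langle X-\mathbb EX,\,X_0-\mathbb EX_0\rangle+2(\lambda-1)^2v(\mu).$$

The Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma controls the variance term. Its proof applies Lemma D.1 to the denoising densities of $\nu$, which produces an inequality that bounds a mutual information in terms of itself.

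**Lemma D.2.** Let $\nu$ be $1$-strongly log-concave, with $p=\mathrm{KL}(\nu\|\mu)<\infty$. For every $\lambda\ge4$,

$$v(\nu)\le 6p/\lambda+36\lambda^2m^2 .$$

*Proof.* Let $X'\sim\nu$ and $Z'=X'+\xi$. Denote by $\omega_z$ the conditional law of $X'$ given $Z'=z$, and put $\Phi_\nu(z)=\mathbb E_\nu e^{-\|z-X'\|^2}$. The equality case of (F1) reads

$$-\log\Phi_\nu(z)=\mathbb E_{\omega_z}\|z-X'\|^2+\mathrm{KL}(\omega_z\|\nu).$$

Subtract this from Lemma D.1, applied with $\omega=\omega_z$, to get

$$\log\frac{\Phi_\nu(z)}{\Psi_\lambda(z)}\le-\mathrm{KL}(\omega_z\|\nu)+\frac{\mathrm{KL}(\omega_z\|\mu)}{\lambda}+2\lambda m\sqrt{v(\omega_z)}+2\lambda^2m^2.\tag{D.1}$$

We average (D.1) over $z=Z'$. The left side becomes the relative entropy of $\pi^{-d/2}\Phi_\nu$ with respect to $\pi^{-d/2}\Psi_\lambda$, which is nonnegative. Write $I=I(X';Z')$. The chain rule and (F4) give

$$\mathbb E\,\mathrm{KL}(\omega_{Z'}\|\nu)=I,\qquad \mathbb E\,\mathrm{KL}(\omega_{Z'}\|\mu)=I+p,\qquad \mathbb E\,v(\omega_{Z'})\le I.$$

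Consequently,

$$\Big(1-\frac1\lambda\Big)I\le\frac p\lambda+2\lambda m\sqrt I+2\lambda^2m^2\le\frac p\lambda+\frac I4+6\lambda^2m^2 .$$

Since $I$ is finite and $\lambda\ge4$, this yields $I\le2p/\lambda+12\lambda^2m^2$. Finally, the law of total variance and (F3) give

$$v(\nu)=\mathbb E\,v(\omega_{Z'})+\mathbb E\|\mathbb E(X'|Z')-\mathbb EX'\|^2\le I+2I.\qquad∎$$

*Proof of Proposition 3.2.* Fix $z$. Write $\mathcal H=\mathcal H(z)$, $D=D(z)$, $v=v(\nu_z)$ and $p=\mathrm{KL}(\nu_z\|\mu)$. Since $\mu/q=e^{-\|x\|^2}/\Phi(0)$ and $\Phi(0)\le1$, we have

$$p\le\mathcal H+\|D\|^2+v<\infty.$$

For $\lambda\ge12$, Lemma D.2 gives $v\le p/2+36\lambda^2m^2$. Hence

$$p\le2\mathcal H+2\|D\|^2+72\lambda^2m^2.\tag{D.2}$$

Lemma D.2 also gives

$$2\lambda m\sqrt v\le v/6+6\lambda^2m^2\le p/\lambda+12\lambda^2m^2.$$

By (F1), $-\log\Phi(z)=\mathbb E_{\nu_z}\|z-X\|^2+\mathcal H$. Subtracting this from Lemma D.1 with $\omega=\nu_z$, and then using (D.2), we find

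$$\log\frac{\Phi(z)}{\Psi_\lambda(z)}\le-\mathcal H+\frac{2p}{\lambda}+14\lambda^2m^2\le-\Big(1-\frac4\lambda\Big)\mathcal H+\frac4\lambda\|D\|^2+(144\lambda+14\lambda^2)m^2 .$$

The claim follows because $\lambda\ge12$. ∎

## E Proof of Proposition 3.3

In this appendix, "polynomial" means polynomial in $d,L,m,R,B$ and $\log(1/\varepsilon)$. Integration by parts gives $\mathbb E_q\nabla U=0$ and $\mathbb E_q\langle X,\nabla U(X)\rangle=d$. Since $\nabla U$ is $L$-Lipschitz, it follows that $\|\nabla U(0)\|\le Lm$ and $d\le Lm^2$. In particular, $1/m$ and $|\mathcal L|$ are polynomially bounded. Steps 1–3 treat all log-concave draws as exact.

*Step 1. The estimator.* Fix $\lambda\in\mathcal L$ and $\|z\|\le R'$. On $\mathbb R^{2d}$, define

$$F_0(x_1,x_2)=\|z-\lambda x_1+(\lambda-1)x_2\|^2,\qquad F_1(x_1,x_2)=\|z\|^2-2\langle z,x_1\rangle,$$

and put $F_s=(1-s)F_0+sF_1$. Let

$$\psi(s)=\log\mathbb E_{\mu\otimes\mu}e^{-F_s},\qquad P_s\propto e^{-F_s}\,\mu\otimes\mu.$$

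Then $e^{\psi(0)}=\Psi_\lambda(z)$ and $e^{\psi(1)}=\Phi(z)/\Phi(0)$. Therefore $W:=W_\lambda(z)=e^{\psi(1)-\psi(0)}$.

Consider $0\le s\le1+1/(8\lambda^2)$. Since $0\preceq\nabla^2F_0\preceq4\lambda^2I$, the potential $\varphi_s$ of $P_s$ is $\frac12$-strongly convex. Its Hessian and its gradient at the origin are polynomially bounded. Integration by parts gives

$$2d=\mathbb E_{P_s}\langle x,\nabla\varphi_s(x)\rangle\ge\tfrac14\mathbb E_{P_s}\|x\|^2-\|\nabla\varphi_s(0)\|^2 .$$

Hence $\psi'(s)=\mathbb E_{P_s}(F_0-F_1)$ is bounded in absolute value by a known polynomial $\Delta$, uniformly in $s$, $\lambda$ and $z$. Choose a polynomially bounded integer

$$n\ge\max\big\{k\Delta,\ 8k(\max\mathcal L)^2,\ (2d+4k)/m^2\big\}.$$

With independent draws $Y_j\sim P_{j/n}$, set

$$\widehat W=\exp\Big\{\frac1n\sum_{j=0}^{n-1}(F_0-F_1)(Y_j)\Big\}.$$

For an integer $1\le l\le k$, independence and telescoping give

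$$\log\mathbb E\widehat W^{\,l}=\sum_{j=0}^{n-1}\Big\{\psi\Big(\frac{j+l}n\Big)-\psi\Big(\frac jn\Big)\Big\}=\sum_{i=0}^{l-1}\Big\{\psi\Big(1+\frac in\Big)-\psi\Big(\frac in\Big)\Big\}.$$

Thus $\mathbb E\widehat W=W$ and $\mathbb E\widehat W^k\le W^ke^{\Delta k^2/n}\le(eW)^k$. It follows that

$$\mathbb E\big[\widehat W\,\mathbf 1\{\widehat W>e^2W\}\big]\le\frac{(eW)^k}{(e^2W)^{k-1}}=e^{2-k}W.$$

We conclude that $\mathbb E\min\{\widehat W,M\}\le W$ always, and that

$$\mathbb E\min\{\widehat W,M\}\ge(1-e^{2-k})W\qquad\text{whenever }M\ge e^2W.\tag{E.1}$$

*Step 2. Scale selection.* Call $z$ *good* if $\|z\|\le R'$, $\|D(z)\|\le R$ and $\Gamma(z)\le B$. By the hypothesis and Gaussian concentration, $Z$ is good with probability at least $1-\varepsilon/4-e^{-k}$.

Apply (F3) to $\nu_z$ and to $\nu_z^{\otimes n}$. With probability at least $1-e^{-k}$,

$$\|\widehat D-D(z)\|\le(\sqrt d+\sqrt{2k})/\sqrt n\le m .$$

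Suppose that this event occurs and that $z$ is good. Put $r=(\|D(z)\|/m)^{2/3}$. Then $\hat\lambda\in\mathcal L$ and $r\le\hat\lambda\le r+13$. Proposition 3.2 gives

$$\log\frac{\Phi(z)}{\Psi_{\hat\lambda}(z)}\le52m^2(r^2+169)+4m^2r^2-\tfrac12\mathcal H(z)\le\Gamma(z)\le B.$$

Jensen's inequality gives $\Phi(0)\ge e^{-m^2}$. Hence $M\ge e^2W_{\hat\lambda}(z)$.

*Step 3. The accepted law.* The probability that a round accepts with proposal in $dz$ is $g(z)\,dz$, where

$$g(z)=\frac{\mathbf 1\{\|z\|\le R'\}}{|\mathcal L|M}\sum_{\lambda\in\mathcal L}\pi^{-d/2}\Psi_\lambda(z)\,\mathbb P(\hat\lambda=\lambda\mid z)\,\mathbb E\big[\min\{\widehat W,M\}\mid\lambda,z\big].$$

Let $\bar q=\pi^{-d/2}\Phi$ be the density of $Z$, and let $c_*=\{|\mathcal L|M\Phi(0)\}^{-1}$. Step 1 gives $g\le c_*\bar q$ everywhere. On the good set, (E.1) and Step 2 give

$$g\ge(1-e^{-k})(1-e^{2-k})\,c_*\bar q.$$

Therefore

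$$\int g\ge c_*(1-\varepsilon/4-10e^{-k})\ge c_*(1-\varepsilon/2).$$

Both $\bar q$ and $g/\int g$ dominate $g/c_*$, so they are within total variation $\varepsilon/2$. The denoising step maps $\bar q$ to $q$ and does not increase this distance. Since $\int g\ge1/(2|\mathcal L|M)$, all rounds reject with probability at most $\varepsilon/4$.

*Step 4. Implementation.* The algorithm makes at most $N$ draws from $\mu$, $\nu_z$ and $P_{j/n}$, where $N$ is $M$ times a polynomial. Implement each draw by (F5), with $\delta=\varepsilon/(4N)$. One evaluation of any of these potentials costs at most two queries, so each draw has polynomial cost. Coupling the draws in order adds at most $\varepsilon/4$ to the error. The total error is at most $\varepsilon$. ∎

## F Proofs of the Results in Section 4

We treat the exponential tail conditions together. For $1\le\beta\le2$ and $\ell\ge1$, consider

$$\mathbb E_q\exp\{(\|X\|/V)^\beta\}\le e^\ell.\tag{F.1}$$

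Theorem 4.1 has $\beta=2$ and $\ell=\log K$. Theorem 4.4(i)–(iii) has $\ell=1$.

### F.1 Upper bounds

Markov's inequality gives $\mathbb P\{\|X\|>V(\ell+s)^{1/\beta}\}\le e^{-s}$. Therefore

$$\mathbb E_q\|X\|^2\le a\,\mathbb E(\ell+\mathsf E)^{2/\beta}\le5a\ell^{2/\beta}=:m^2.$$

Set $\bar u=1+\ell^{-1}\log(8/\varepsilon)$ and $R=V(\ell\bar u)^{1/\beta}$. By conditional Jensen's inequality, $D(Z)=\mathbb E(X|Z)$ also satisfies (F.1). Thus each of $\|X\|$ and $\|D(Z)\|$ exceeds $R$ with probability at most $\varepsilon/8$.

Write $(\|D(z)\|/V)^\beta=\ell u$. By (F1) and Jensen's inequality, $\mathcal H(z)\ge\ell(u-1)_+$. Proposition 3.3 therefore applies with

$$B=\max_{0\le u\le\bar u}\Big\{Ca\ell^{2/\beta}\big(1+u^{4/(3\beta)}\big)-\frac\ell2(u-1)_+\Big\}.\tag{F.2}$$

Dropping the negative term gives $B\le Ca\ell^{2/\beta}\bar u^{4/(3\beta)}$. This is the required bound in Theorem 4.4(iii), and in Theorem 4.4(ii) for large $a$.

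For $\beta=2$, there is a second estimate. When $u\le2$, the expression in (F.2) is at most $Ca\ell$. When $u\ge2$, we use $(u-1)/2\ge u/4$ and Young's inequality to bound it by $C\ell(a+a^3)$. The two estimates together give $B\le C\Lambda$ in Theorem 4.1.

If $\ell=1$ and $\beta>4/3$, the expression in (F.2) is bounded above on $[0,\infty)$ by a function of $a$ and $\beta$. If $\beta=4/3$ and $a\le c$, it is bounded by a universal constant.

For Theorem 4.4(iv), take $m=V$ and $R=V(8/\varepsilon)^{1/p}$. The inequalities of Markov and Jensen, together with $\mathcal H\ge0$, show that Proposition 3.3 applies with $B=Ca\varepsilon^{-4/(3p)}$.

In every case, enlarging $\Lambda$ by a constant factor gives $m^2\le C\Lambda$. The powers of $m$, $R$ and $B$ in Proposition 3.3 are then absorbed by $e^{C\Lambda}\{\log(1/\varepsilon)\}^C$. For Theorem 4.4(iv), this uses that $\varepsilon$ is small. This proves all the assertions (U). ∎

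### F.2 Lower bounds

Put $V_0=V/500$ and $C_1=\max\{1,C_0,1/c_0\}$.

**Lemma F.1.** Let $u\ge1$ and $\Xi=V_0^2\ell^{2/\beta}u^{4/(3\beta)}$. Suppose that

$$\ell(u-1)\le\log\frac1{16\varepsilon},\qquad \Xi\ge C_1\{1+\ell(u-1)\}.$$

Then every $\varepsilon$-accurate algorithm for the class given by Assumption 1 and (F.1) needs $e^{c_0\Xi}$ expected queries, for some $d\le\Xi$ and $L\le(\Xi+1/a)^C$.

*Proof.* Apply Proposition 3.1 with

$$m=V_0\ell^{1/\beta},\qquad R=V_0(\ell u)^{1/\beta},\qquad w=\tfrac12e^{-\ell(u-1)},\qquad J=50(1+1/a).$$

The hypotheses give $w\ge e^{-c_0\Xi}$ and $\varepsilon\le w/8$. The bound on $L$ follows from $R^2=\Xi^{3/2}/m\le\Xi^{3/2}/V_0$. It remains to verify (F.1).

Take $f(s)=\exp\{(s/(100V_0))^\beta\}$, which is admissible for this $J$. First, $2wf(3R)\le e^\ell$. Next, $\ell(u-1)\le\Xi\le R^2$, so for $0\le s\le R$,

$$\log f(m+s)\le\frac{\ell+(s/R)\ell u}{50}\le\frac{2\ell+sR}{50}.$$

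Proposition 3.1(i) now gives

$$\mathbb E_{q_\theta}f(\|X\|)\le e^\ell+14e^{\ell/25}\,\mathbb Ee^{0.64\mathsf E}\le43e^\ell\le e^{5\ell}.$$

Since $\exp\{(s/V)^\beta\}\le f(s)^{1/5}$, Jensen's inequality yields (F.1). ∎

*Proof of (L) in Theorem 4.1.* Let

$$u_*=\min\{1+\ell^{-1}\log(1/\varepsilon),\,(1+a)^3\},$$

so that $\Lambda=a\ell u_*^{2/3}$. Choose $u=\max\{1,\delta^3u_*\}$, where $\delta\le1/2$ is a small universal constant. Then

$$\ell(u-1)\le\delta^3\log(1/\varepsilon)\le\log\frac1{16\varepsilon},\qquad \frac{\delta^2\Lambda}{500^2}\le\Xi\le\Lambda .$$

If $u>1$, then $\delta(1+a)>1$. In that case $a>1$ and $u^{1/3}\le2\delta a$, so

$$\ell u\le2\delta a\ell u^{2/3}=2\cdot500^2\,\delta\,\Xi .$$

Fix $\delta$ so that the right side is at most $\Xi/(2C_1)$. Once $\Lambda$ exceeds a universal constant, we also have $\Xi\ge2C_1$. Lemma F.1 then applies. ∎

*Proof of (L) in Theorem 4.4.* For (ii) and (iii), take $\ell=1$ and $u=1+\log\{1/(16\varepsilon)\}$. This number lies between $\frac12\log(1/\varepsilon)$ and $\log(1/\varepsilon)$. The remaining condition of Lemma F.1 is $V_0^2u^{4/(3\beta)}\ge C_1u$. It holds when $\beta=4/3$ and $a\ge C$. It also holds when $\beta<4/3$ and $\varepsilon$ is small.

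For (iv), apply Proposition 3.1 with

$$m=V_0,\qquad w=8\varepsilon,\qquad R=V_0w^{-1/p},\qquad J=p/m,\qquad f(s)=(m+s)^p.$$

Then $\Xi=V_0^2(8\varepsilon)^{-4/(3p)}$, so the hypotheses hold for small $\varepsilon$. Since $R\to\infty$ as $\varepsilon\to0$, we also have $\mathbb Ef(m+32\mathsf E/R)\le(3m)^p$ for small $\varepsilon$. Thus

$$\mathbb E_{q_\theta}\|X\|^p\le(2\cdot4^p+14\cdot3^p)V_0^p\le V^p.$$

The bound on $L$ follows as in Lemma F.1. ∎

### F.3 Proof of Corollary 4.2

For the upper bound, apply Theorem 4.1 with $K=4\kappa$. This changes $\Lambda$ by at most a constant factor.

For the lower bound, take the family $(q_\theta)$ constructed for Theorem 4.1 with $K=\kappa$. Define $\mathcal F(x)=b\,\chi(x/(4V))$ on $\mathbb R^d$, with the radial bump $\chi$ of Appendix C. By continuity, we can choose $b>0$ such that

$$\mathbb E_{q_\theta}e^{\mathcal F(X)^2/2}=\kappa.$$

The same $b$ works for every $\theta$, because the densities $q_\theta$ are rotations of one another.

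Let the prior be $\pi_{0,\theta}=q_\theta e^{\mathcal F^2/2}/\kappa$. Observe $\mathbf Y=\mathcal F(X)+\mathbf n$ with $\mathbf n\sim N(0,1)$, and take $\mathbf y=0$. The likelihood is proportional to $e^{-\mathcal F^2/2}$. Hence the posterior is $q_\theta$ and $\kappa_{\mathbf y}=\kappa$. Since $\mathcal F$ vanishes outside $V\mathbb B$,

$$\mathbb E_{\pi_{0,\theta}}e^{\|X\|^2/V^2}\le\frac1\kappa\Big\{\mathbb E_{q_\theta}e^{\|X\|^2/V^2}+e\,\mathbb E_{q_\theta}\big(e^{\mathcal F(X)^2/2}-1\big)\Big\}\le1+e<4 .$$

Finally, $\log\pi_{0,\theta}+U_\theta$ is a known function that does not depend on $\theta$. One query to $U_\theta$ therefore simulates one query to the log-prior and its score, and Proposition 3.1(ii) applies. ∎

## References

- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press.
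- Chak, M. (2024). On theoretical guarantees and a blessing of dimensionality for nonconvex sampling. arXiv:2411.07776.
- Chang, J., Duan, C., Jiao, Y., Li, R., Yang, J. Z. and Yuan, C. (2025). Provable diffusion posterior sampling for Bayesian inversion. arXiv:2512.08022.
- Chen, X. and Wang, F.-Y. (2007). Optimal integrability condition for the log-Sobolev inequality. *Quarterly Journal of Mathematics* 58.
- Dwivedi, R., Chen, Y., Wainwright, M. J. and Yu, B. (2019). Log-concave sampling: Metropolis–Hastings algorithms are fast. *Journal of Machine Learning Research* 20.
- Ge, R., Lee, H. and Risteski, A. (2018). Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*.
- Goodman, J. and Weare, J. (2010). Ensemble samplers with affine invariance. *Communications in Applied Mathematics and Computational Science* 5.
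- Grenioux, L., Noble, M., Gabrié, M. and Durmus, A. (2024). Stochastic localization via iterative posterior sampling. *ICML*.
- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51.
- Guo, W., Yuan, B., He, Y., Liang, J., Tao, M. and Chen, Y. (2026). Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
- He, Y., Lei, Z., Shao, J. and Zhang, C. (2025). Improved sampling algorithms and functional inequalities for non-log-concave distributions. arXiv:2507.11236.
- He, Y. and Zhang, C. (2025). On the query complexity of sampling from non-log-concave distributions. *COLT*. arXiv:2502.06200.
- Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- McCann, R. J. (1997). A convexity principle for interacting gases. *Advances in Mathematics* 128.
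- Mendelson, S., Milman, E. and Paouris, G. (2019). Generalized dual Sudakov minoration via dimension reduction: a program. *Studia Mathematica* 244. arXiv:1610.09287.
- Neal, R. M. (2001). Annealed importance sampling. *Statistics and Computing* 11.
- Vence-Nogueira, R. (2026). The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.
- Wang, F.-Y. (2001). Logarithmic Sobolev inequalities: conditions and counterexamples. *Journal of Operator Theory* 46.
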